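# The Optimal Convergence Exponent for Lipschitz Monotone Equilibrium Problems in Every Infinite-Dimensional Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iusem and Sosa solve an equilibrium problem by treating it as a convex feasibility problem with extra structure. We show that, for Lipschitz problems on convex subsets of the unit ball of any infinite-dimensional Banach space $X$, this structure does not improve the worst-case exponent of convergence. Let $q(X)\in[2,\infty]$ be the infimum of the power types of the equivalent uniformly convex norms on $X$. For every $N$ we construct skew-symmetric $1$-Lipschitz problems on a polytope for which $N$ queries leave a worst-case error above $\frac15(N+1)^{-1/q(X)}$. This holds even for randomized methods in which a query at $x$ reveals the whole functions $f(x,\cdot)$ and $f(\cdot,x)$. A projection method attains $O(N^{-1/q})$, for each finite $q>q(X)$, on all solvable Lipschitz feasibility problems in the ball. The main tool is a geometric theorem which replaces martingales by functionals annihilating adaptively chosen subspaces. It also shows that mirror descent has the optimal exponent among deterministic subgradient methods for Lipschitz convex minimization over the unit ball of every infinite-dimensional superreflexive space.

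**Keywords:** Equilibrium Problems, Convex Feasibility Problems, Oracle Complexity, Uniform Convexity, Martingale Type.

## 1 Introduction

Let $X$ be a real infinite-dimensional Banach space, and let $B$ and $B^*$ be the closed unit balls of $X$ and $X^*$. We study the equilibrium problem of Blum and Oettli [3],

$$\text{EP:}\quad\text{find } \bar x\in K \text{ with } f(\bar x,y)\ge 0 \text{ for every } y\in K,$$

under the following assumptions:

1. $K$ is a nonempty closed convex subset of $B$.
2. $f:K\times K\to\mathbb R$ has two properties:

   P1. $f$ vanishes on the diagonal.

   P2. Each function $f(x,\cdot)$ is convex and $1$-Lipschitz.

Other radii and Lipschitz constants are obtained by scaling. We call $f$ *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y$, and *skew* if equality always holds. A skew $f$ is concave and $1$-Lipschitz in its first argument.

**Examples**

**a) Convex minimization.** For a convex $1$-Lipschitz function $h$, take $f(x,y)=h(y)-h(x)$.

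**b) Variational inequalities.** For a monotone operator $A:K\to B^*$, take $f(x,y)=A(x)(y-x)$.

**c) Zero-sum games.** A skew $f$ is the payoff of a symmetric concave-convex game, whose optimal strategies are the solutions of EP.

Iusem and Sosa [6] approach EP through the convex sets $L_f(y)=\{x\in K: f(y,x)\le0\}$ and the problem

$$\text{CFP:}\quad\text{find a point of } \bigcap_{y\in K}L_f(y).$$

We measure the error of $x\in K$ by its largest constraint violation,

$$G(x)=\sup_{y\in K}f(y,x).$$

For skew $f$ this equals $-\inf_y f(x,y)$, so it is also the error in EP.

The basic algorithm of [6] finds a nearly most violated constraint and projects onto it. Its authors show, in $\mathbb R^n$, that P1 permits convergence results which fail for arbitrary feasibility problems. This raises a quantitative question. Is there a geometry in which P1, perhaps together with monotonicity and exactly solved subproblems, yields a better rate than general feasibility methods achieve?

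We give the algorithms generous access to $f$. A *section method* knows $X$ and $K$ and works in $N$ rounds. In each round it selects at most $r$ points $x\in K$ and receives, for each of them, the entire functions $f(x,\cdot)$ and $f(\cdot,x)$. It may randomize and may perform unlimited computation. At the end it returns a point $\hat x\in K$. An iteration of Algorithm 1 of [6], with relaxation parameter at most one, takes two rounds with $r=1$. Best response methods and the extragradient method for EP [18] are also section methods.

An equivalent norm on $X$ has *power type* $q$ if its modulus of convexity is at least $ct^q$ for some $c>0$. Let $q(X)\in[2,\infty]$ be the infimum of these $q$, and put

$$\alpha=1/q(X)\in[0,1/2].$$

By [5] and [16], $q(X)$ is finite exactly when $X$ is superreflexive.

Let $e_N$ be the smallest error that a deterministic section method with $N$ rounds and $r=1$ can guarantee for all $K\subset B$ and all $f$ in a given class. We prove that

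$$\tfrac15(N+1)^{-1/q(X)}\le e_N,\qquad\text{and}\qquad e_N\le C_qN^{-1/q}\ \text{ for } q(X)<q<\infty. \tag{1}$$

Both bounds hold for skew problems, for monotone problems, and for solvable feasibility problems which satisfy only P2. The three classes therefore have the same exponent. If $X$ is not superreflexive, no number of rounds guarantees error $1/5$.

The upper bound is essentially known from the theory of mirror descent [14], [19]. The exponent $1/q(X)$ is also known to be optimal for *online* optimization, where the adversary may change the function at every step [19]. For a single fixed problem the adversary is weaker, because all its answers must be consistent.

The classical lower bound of Nemirovski and Yudin [14] achieves consistency by fixing functionals $g_1,\dots,g_n$ in advance and choosing only their order and signs. It needs all the averages $\frac1n\sum\pm g_k$ to be long. Hence, if $X^*$ has Rademacher type $p$, it cannot give more than a multiple of $N^{-(1-1/p)}$. With the Maurey–Pisier theorem [12], this settles the exponent for subgradient methods when the Rademacher and martingale types of $X^*$ agree, as they do in UMD spaces. See [20] for this approach.

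In general the two types differ, even among superreflexive spaces [17]. For an extreme case, let $X$ be the dual of James's nonreflexive space of type 2 [8]. The classical argument then gives at most a multiple of $N^{-1/2}$, whereas (1) gives a constant. To our knowledge, a lower bound with exponent $1/q(X)$ in all spaces was not available even for convex minimization with a subgradient oracle. We obtain one in Corollary 3.4. The saddle point lower bounds in [10], [15] and [21] concern smooth Euclidean problems.

Section 2 collects the tools on martingales. Section 3 contains the main new ingredient, Theorem 3.2, and derives from it a tree of almost biorthogonal points and functionals. Section 4 turns this tree into hard equilibrium problems. Section 5 gives the matching algorithms and discusses the scope of the results.

## 2 Preliminaries

A sequence $d_1,\dots,d_m$ of $B^*$-valued random variables on a finite probability space is *admissible* if $\mathbb E[d_k\mid d_1,\dots,d_{k-1}]=0$ for each $k$. Define

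$$T(m)=\sup\ \mathbb E\|d_1+\dots+d_m\|,$$

the supremum being over admissible sequences. The function $T$ is nondecreasing, and $1\le T(m)\le m$.

We use Pisier's renorming theorem in the following form.

**Theorem 2.1.** *([16]; see also [19])*

*i) Let $0<\gamma<1/2$. Suppose that there is $C$ such that $(\mathbb E\|d_1+\dots+d_m\|^2)^{1/2}\le Cm^{1-\gamma}$ for all $m$ and all admissible sequences. Then $X^*$ has an equivalent $p$-uniformly smooth norm whenever $1<p<1/(1-\gamma)$. By duality, $q(X)\le1/\gamma$.*

*ii) If $X$ has an equivalent norm of power type $q$, in particular if $q(X)<q<\infty$, then it has an equivalent norm $|\cdot|$ such that*

$$\Big|\frac{x+y}2\Big|^q+\|x-y\|^q\le\frac{|x|^q+|y|^q}2\qquad(x,y\in X). \tag{2}$$

For a subspace $V\subset X$, let $V^\perp\subset X^*$ be its annihilator. The next lemma says that, up to an error of order $\sqrt m$, an admissible sum has norm at most $T(m)$ and annihilates any prescribed finite-dimensional subspace. Its first part uses a value function in the manner of Burkholder.

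**Lemma 2.2.** *Let $S$ be the sum of an admissible sequence of length $m$.*

*i) $\mathbb E\big[(\|S\|-T(m))_+^2\big]\le m$.*

*ii) If $\dim V\le D$, there is a random functional $g\in B^*\cap V^\perp$, determined by $S$, with*

$$\mathbb E\|S-T(m)g\|\le(2D+1)\sqrt m.$$

**Proof**: i) For $z\in X^*$ put $U_j(z)=\sup\mathbb E\|z+d_1+\dots+d_j\|$, over admissible sequences of length $j$. Each $U_j$ is $1$-Lipschitz, $U_0(z)=\|z\|$, and $U_m(0)=T(m)$. If $d$ has mean zero and takes finitely many values in $B^*$, then

$$\mathbb E\,U_{j-1}(z+d)\le U_j(z), \tag{3}$$

because each value of $d$ can be followed by a nearly optimal admissible sequence.

Let $S_k$ be the partial sums of the given sequence, and set

$$\zeta_k=U_{m-k}(S_k)-\mathbb E[U_{m-k}(S_k)\mid d_1,\dots,d_{k-1}].$$

By (3), $U_{m-k}(S_k)\le U_{m-k+1}(S_{k-1})+\zeta_k$. Summation gives $\|S\|\le T(m)+\sum_k\zeta_k$. The $\zeta_k$ are real martingale differences. Their conditional variances are at most one, since $|U_{m-k}(S_k)-U_{m-k}(S_{k-1})|\le1$. Thus $\mathbb E(\sum_k\zeta_k)^2\le m$.

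ii) Let $\rho$ be the norm of the restriction of $S$ to $V$. For an Auerbach basis $(e_i)$ of $V$ we have $\rho\le\sum_i|S(e_i)|$. Each $S(e_i)$ is a sum of $m$ real martingale differences bounded by one, so $\mathbb E\rho\le D\sqrt m$.

Subtracting a Hahn–Banach extension of $S|_V$ from $S$ gives $S'\in V^\perp$ with $\|S-S'\|=\rho$. Put $g=S'/\max\{\|S'\|,T(m)\}$. Then

$$\|S-T(m)g\|\le\rho+(\|S'\|-T(m))_+\le2\rho+(\|S\|-T(m))_+ .$$

Take expectations and apply (i). □

We also need an elementary alternative.

**Lemma 2.3.** *Let $\phi_1,\dots,\phi_n$ be affine functions on a nonempty convex set $C$, and let $\varepsilon\in\mathbb R$. Either some $x\in C$ has $\phi_k(x)>\varepsilon$ for all $k$, or some convex combination of the $\phi_k$ is at most $\varepsilon$ throughout $C$.*

**Proof**: If the first case fails, the image of $C$ under $(\phi_1,\dots,\phi_n)$ can be separated from $(\varepsilon,\infty)^n$. The separating vector is nonnegative and nonzero. Normalize it to have sum one. □

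## 3 Functionals that annihilate adaptively chosen subspaces

A *rule of length $n$* is a map $\varphi$ which assigns a subspace of $X$ to every sequence in $B^*$ of length less than $n$, including the empty one. We require the dimensions of all these subspaces to have a common finite bound. A sequence $g_1,\dots,g_n\in B^*$ *obeys* $\varphi$ if

$$g_k\in\varphi(g_1,\dots,g_{k-1})^\perp\qquad(1\le k\le n).$$

Define

$$\theta_n=\inf_{\varphi}\ \sup_{(g_k)\text{ obeys }\varphi}\ \operatorname{dist}\big(0,\operatorname{co}\{g_1,\dots,g_n\}\big).$$

This is a variant of the asymptotic game of [11]. The common bound on the dimensions is what allows Lemma 2.2 to be applied. Clearly $\theta_n$ is nonincreasing, and $\theta_1=1$ because $X$ is infinite-dimensional.

The first part of the next lemma is a blocking argument of the kind introduced by James [7].

**Lemma 3.1.** *i) $\theta_{kl}\le\theta_k\theta_l$ for all $k,l\ge1$.*

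*ii) For every $n$ there is a rule of length $n$ such that each sequence obeying it satisfies*

$$\|g_1+\dots+g_n\|\le1+\theta_1+\dots+\theta_n .$$

**Proof**: i) Take $a>\theta_k$ and $b>\theta_l$. Choose rules $\varphi$ and $\psi$, of lengths $k$ and $l$, which force the distance in the definition to be less than $a$ and $b$, respectively.

Divide $kl$ steps into $k$ blocks of length $l$. During block $i$, prescribe the sum of two subspaces: the one which $\psi$ assigns to the earlier terms of that block, and $\varphi(z_1,\dots,z_{i-1})$. Here $bz_j$ is a convex combination of block $j$ with norm at most $b$, selected when that block ends. It exists because block $j$ obeys $\psi$. On histories that have violated these prescriptions, prescribe $\{0\}$.

This defines a rule. If it is obeyed, then $z_1,\dots,z_k$ lie in $B^*$ and obey $\varphi$, so some convex combination of them has norm at most $a$. Multiplying by $b$ gives a convex combination of the original functionals with norm at most $ab$.

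ii) For each $k\le n$ choose a rule $\varphi_k$ of length $k$ which forces the distance to be at most $\theta_k+1/n$. At step $j$ prescribe the sum of all the subspaces

$$\varphi_k(g_{j_1},\dots,g_{j_i}),\qquad 0\le i<k\le n,\quad j_1<\dots<j_i<j.$$

The dimensions of these sums have a common bound, so we obtain a rule. If a sequence obeys it, then each of its subsequences of length $k$ obeys $\varphi_k$.

Fix $x\in B$ and consider the $k$ indices with the largest values of $g_j(x)$. A convex combination of the corresponding functionals has norm at most $\theta_k+1/n$. Hence the $k$-th largest value is at most $\theta_k+1/n$. Sum over $k$ and take the supremum over $x$. □

**Theorem 3.2.** *For every infinite-dimensional Banach space $X$ and every $n\ge1$,*

$$\theta_n\ge n^{-1/q(X)}.$$

**Proof**: Suppose first that $\alpha=1/2$. Fix $\eta>0$ and a rule with dimension bound $D$. By Dvoretzky's theorem [4], $X^*$ has a subspace $H$ of dimension $D+n$ with a Euclidean norm satisfying $\|g\|\le\|g\|_2\le(1+\eta)\|g\|$. At each step, obeying the rule and being orthogonal to the previous functionals imposes at most $D+n-1$ linear conditions. Thus an orthonormal sequence in $H$ obeys the rule. Its convex combinations have norm at least $n^{-1/2}/(1+\eta)$, which proves this case.

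Now let $\alpha<1/2$, and suppose that $\theta_k<k^{-\alpha}$ for some $k$. Then $k\ge2$, and $\theta_k\le k^{-\beta}$ for some $\beta\in(\alpha,1/2)$. Lemma 3.1(i) and monotonicity give $\theta_j\le k^\beta j^{-\beta}$ for all $j$.

Choose $\gamma\in(\alpha,\beta)$. Since $\theta_1+\dots+\theta_n=O(n^{1-\beta})$, Lemma 3.1(ii) provides an integer $n\ge2$ and a rule $\varphi$ of length $n$ such that

$$\|g_1+\dots+g_n\|\le n^{1-\gamma}\quad\text{whenever } (g_i) \text{ obeys } \varphi. \tag{4}$$

From now on $n$, $\varphi$ and its dimension bound $D$ are fixed.

Take an admissible sequence of length $nm$. Divide it into $n$ consecutive blocks of length $m$, with sums $S^1,\dots,S^n$. We define random functionals $g_1,\dots,g_n$ successively, with $g_i$ determined by the first $i$ blocks. Conditionally on the first $i-1$ blocks, the subspace $V_i=\varphi(g_1,\dots,g_{i-1})$ is fixed and block $i$ is admissible. Lemma 2.2(ii) therefore gives $g_i\in B^*\cap V_i^\perp$ with

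$$\mathbb E\|S^i-T(m)g_i\|\le(2D+1)\sqrt m.$$

Every realization of $(g_i)$ obeys $\varphi$. By (4) and the triangle inequality,

$$T(nm)\le n^{1-\gamma}\,T(m)+n(2D+1)\sqrt m\qquad(m\ge1). \tag{5}$$

Put $\tau_j=T(n^j)/n^{j(1-\gamma)}$. Then (5) yields

$$\tau_{j+1}\le\tau_j+n^\gamma(2D+1)\,n^{-j(1/2-\gamma)}.$$

Since $\gamma<1/2$, the sequence $(\tau_j)$ is bounded. As $T$ is nondecreasing, $T(m)=O(m^{1-\gamma})$.

By Lemma 2.2(i), every admissible sum $S$ of length $m$ satisfies $(\mathbb E\|S\|^2)^{1/2}\le T(m)+\sqrt m=O(m^{1-\gamma})$. Theorem 2.1(i) now gives $\alpha\ge\gamma$, a contradiction. □

We restate the theorem as a strategy for an adversary.

**Corollary 3.3.** *Let $n,D\ge1$ and $0<\varepsilon<n^{-\alpha}$. There is a collection of sequences in $B^*$ of length at most $n$, called good, which contains the empty sequence and has the following properties.*

*i) If a good sequence has length less than $n$ and $\dim V\le D$, then appending a suitable $g\in B^*\cap V^\perp$ gives a good sequence.*

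*ii) If $g_1,\dots,g_n$ is good, then some $x\in B$ satisfies $g_k(x)>\varepsilon$ for all $k$.*

**Proof**: Call a sequence *bad* if there is a rule with dimension bound $D$ such that every completion to length $n$ which obeys it in the remaining steps has $\operatorname{dist}(0,\operatorname{co}\{g_1,\dots,g_n\})\le\varepsilon$. Call the other sequences good. The empty sequence is good by Theorem 3.2.

If (i) failed, we could prescribe $V$ and then, for each possible $g$, continue with a rule showing that the extended sequence is bad. The original sequence would then be bad. Finally, a good sequence of length $n$ has no convex combination of norm at most $\varepsilon$, so (ii) follows from Lemma 2.3. □

This already suffices for the resisting oracle argument of [14].

**Corollary 3.4.** *Consider a deterministic method which obtains the value and the subdifferential of a function at $N$ adaptively chosen points of $X$, and then returns $\hat x\in B$. For every $0<\varepsilon<(N+1)^{-1/q(X)}$ there is a convex $1$-Lipschitz function $h$ on $X$ for which $h(\hat x)-\inf_Bh>\varepsilon$.*

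**Proof**: Put $n=D=N+1$. Choose $\delta>0$ with $\varepsilon'=\varepsilon+n\delta<n^{-\alpha}$, and apply Corollary 3.3 with $\varepsilon'$. Denote the queries by $x^1,\dots,x^N$ and the output by $x^n$.

On seeing $x^k$, choose $g_k$ vanishing at $x^1,\dots,x^k$ so that $g_1,\dots,g_k$ is good. Answer according to

$$h_k=\max_{j\le k}(-g_j-j\delta).$$

At $x^k$, a term with index $j>k$ has the value $-j\delta<-k\delta\le h_k(x^k)$. Hence $h=h_n$ agrees with $h_k$ near $x^k$, and all the answers are correct for $h$. We have $h(x^n)\ge-n\delta$, while Corollary 3.3(ii) gives $\inf_Bh<-\varepsilon'$. □

Sections contain global information, so for section methods we must control the functionals on the entire feasible set. Write $[b]=\{1,\dots,b\}$. We regard words over $[b]$ of length at most $n$ as the nodes of a tree, with the words of length $n$ as leaves. The prefix of $\sigma$ of length $k$ is denoted by $\sigma|k$.

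**Theorem 3.5.** *Let $n,b\ge1$, $\delta>0$ and $0<s<\frac12n^{-1/q(X)}$. There are points $x_\sigma\in B$, indexed by $\sigma\in[b]^n$, and functionals $a_v\in B^*$, indexed by the nonempty words of length at most $n$, such that*

$$a_v(x_\sigma)\ge s\ \text{ if } v \text{ is a prefix of }\sigma,\qquad |a_v(x_\sigma)|\le\delta\ \text{ otherwise.} \tag{6}$$

**Proof**: Put $J=1+\lceil1/\delta\rceil^{b^n}$ and $M=bJ$. Given $J$ functionals in $B^*$ and at most $b^n$ points of $B$, the pigeonhole principle provides two of the functionals which differ by at most $2\delta$ at each of the points.

We first construct a larger tree, over the alphabet $[M]$. Apply Corollary 3.3 with $\varepsilon=2s$ and $D=M^n$. Visit the nodes in depth-first order, from left to right. At a nonempty node $v$, choose $g_v$ vanishing at all the points constructed so far, so that the sequence of functionals along the path to $v$ is good. At a leaf $\sigma$, after choosing $g_\sigma$, choose $x_\sigma$ by Corollary 3.3(ii). Then

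$$g_v(x_\sigma)>2s\ \text{ if } \sigma \text{ extends } v,\qquad g_v(x_\sigma)=0\ \text{ if } \sigma \text{ lies to the left of } v. \tag{7}$$

We now select a subtree from right to left, by applying the following recursive procedure to the root. At a leaf, the procedure marks that leaf. At any other node, it divides the children into $b$ consecutive groups of size $J$ and treats the groups from last to first. In each group it finds children $v$ and $v'$, with $v$ to the left of $v'$, such that $|g_v(x_\sigma)-g_{v'}(x_\sigma)|\le2\delta$ for all leaves $\sigma$ marked so far. It keeps $v$, defines

$$a_v=\tfrac12(g_v-g_{v'}),$$

and is applied to $v$ before the next group is treated.

At most $b^n$ leaves are ever marked, so these choices are possible. The nodes that are kept form a full $b$-ary tree.

Let $v$ be a kept node and $\sigma$ a marked leaf. If $\sigma$ was marked before $v$ was chosen, then $|a_v(x_\sigma)|\le\delta$. If $\sigma$ extends $v$, then it lies to the left of $v'$, and (7) gives $a_v(x_\sigma)>s$. In the remaining case $\sigma$ lies to the left of both $v$ and $v'$, so $a_v(x_\sigma)=0$. Relabelling the kept nodes proves (6). □

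In $\ell_q$, $2\le q<\infty$, such a tree is explicit: assign a coordinate to each node, let $a_v$ be the coordinate functionals, and put $x_\sigma=n^{-1/q}\sum_ke_{\sigma|k}$. Theorem 3.5 says that essentially the same configuration occurs in every infinite-dimensional space, with $q=q(X)$. It plays for martingale type the role that [12] plays for Rademacher type.

## 4 A lower bound for section methods for EP

We first show how to obtain a skew function from an increasing chain of convex functions. The construction is an averaged form of the classical game in which the player naming the larger number wins.

**Lemma 4.1.** *Let $c_0\le c_1\le\dots\le c_M$ be convex $1$-Lipschitz functions on $K$, with $c_0\equiv0$ and $c_M\equiv s>0$. Then*

$$f(x,y)=\sum_{j=1}^M\frac{c_j(x)-c_{j-1}(x)}{s}\cdot\frac{c_j(y)+c_{j-1}(y)}2-\frac s2 \tag{8}$$

*is skew and satisfies P1 and P2.*

**Proof**: The first factors in the sum are nonnegative and add up to one, which gives P2. Expanding the products,

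$$f(x,y)+f(y,x)=\frac1s\sum_{j=1}^M\big[c_j(x)c_j(y)-c_{j-1}(x)c_{j-1}(y)\big]-s=0.$$

Taking $y=x$ gives P1. □

We call the first factor of each term in (8) its *weight at $x$*. If two members of the chain agree at $x$, then all terms between them have weight zero. The members strictly between them are then invisible in both sections at $x$. The next proof combines this observation with small offsets of the kind used in [13].

**Theorem 4.2.** *Let $X$ be an infinite-dimensional Banach space, let $N,r\ge1$, and let $0<\eta<1$. There are a polytope $K\subset B$ and a finite family of skew functions on $K\times K$, each satisfying P1 and P2 and having a solvable CFP, with the following property. For every randomized section method with $N$ rounds and at most $r$ queries per round, there is a member of the family for which*

$$\mathbb P\Big\{G(\hat x)>\tfrac15(N+1)^{-1/q(X)}\Big\}\ge1-\eta .$$

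**Proof**: Set

$$n=N+1,\qquad s=\tfrac9{20}\,n^{-\alpha},\qquad\delta=\frac s{60n},$$

and choose an integer $b\ge(rN+1)/(\eta\delta)$. Take the tree of Theorem 3.5, and let $K$ be the convex hull of the points $x_\sigma$.

By (6), $a_v\ge-\delta$ on $K$. If $x=\sum_\sigma\lambda_\sigma x_\sigma$ is a convex combination, then $a_v(x)$ is at most $\delta$ plus the sum of the $\lambda_\sigma$ over the leaves extending $v$. Hence, for every $x\in K$ and every word $v$ of length less than $n$,

$$\#\{i\in[b]:a_{vi}(x)>2\delta\}\le1/\delta. \tag{9}$$

*The family.* Put $t_k=s-3k\delta>0$ for $0\le k\le n$. For a leaf $\sigma$, define the following functions on $K$:

$$\ell_k=t_k+2\delta-a_{\sigma|k}\quad(1\le k\le n),$$

$$h_k=\max\{0,\ell_1,\dots,\ell_k\},\qquad u_k=\max\{h_k,t_k\}\quad(0\le k\le n).$$

The functions $h_k$ and $u_k$ are convex and $1$-Lipschitz, and depend only on $\sigma|k$. For $j>k$ we have $\ell_j\le t_j+3\delta=t_{j-1}\le t_k$. Thus $u_k=\max\{h_n,t_k\}$, and

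$$0=h_0\le h_1\le\dots\le h_n\le u_n\le u_{n-1}\le\dots\le u_0=s. \tag{10}$$

Let $f_\sigma$ be the function which Lemma 4.1 associates with this chain.

By (6), $\ell_k(x_\sigma)\le2\delta-3k\delta<0$. So $h_k(x_\sigma)=0$ and $u_k(x_\sigma)=t_k$, and every member of (10) attains its minimum at $x_\sigma$. It follows from (8) that $f_\sigma(x,x_\sigma)\le f_\sigma(x,x)=0$ for all $x\in K$. Thus $x_\sigma$ solves CFP.

*What a query reveals.* Say that $x\in K$ *misses level $k$* if $a_{\sigma|k}(x)\le2\delta$. In that case $\ell_k(x)\ge t_k$, and so $h_k(x)=u_k(x)$. The only terms of (8) that can have positive weight at $x$ then come from the pairs

$$(h_{j-1},h_j)\quad\text{and}\quad(u_j,u_{j-1}),\qquad1\le j\le k.$$

Let $F_{\sigma|k}(x,y)$ be the expression (8) with only these terms retained in the sum. It depends on $\sigma$ only through $\sigma|k$. We have shown that

$$f_\sigma(x,\cdot)=-f_\sigma(\cdot,x)=F_{\sigma|k}(x,\cdot)\quad\text{if } x \text{ misses level } k. \tag{11}$$

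*The error.* Suppose that $x$ misses level $n$, and evaluate (8) at $(x,x_\sigma)$. The pairs $(h_{j-1},h_j)$ contribute zero to the sum. The other terms have total weight $(s-h_n(x))/s\le3n\delta/s$, and their second factors are at most $s$. Therefore

$$G(x)\ge-f_\sigma(x,x_\sigma)\ge\frac s2-3n\delta=\frac{81}{400}\,n^{-\alpha}>\frac15\,n^{-\alpha}. \tag{12}$$

*The probability.* Fix the random seed of the method, and choose $\sigma$ uniformly from $[b]^n$. Consider an auxiliary run in which each query $x$ of round $k$ receives the answers $F_{\sigma|k}(x,\cdot)$ and $-F_{\sigma|k}(x,\cdot)$. If the method is undefined on such a history, let it choose a fixed point of $K$.

In this run, the queries of round $k$ depend only on $\sigma|(k-1)$, and the output depends only on $\sigma|(n-1)$. By (9), each query of round $k$ misses level $k$ except with probability at most $1/(b\delta)$. The same holds for the output and level $n$. All these events therefore occur together with probability at least $1-(rN+1)/(b\delta)\ge1-\eta$.

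When they do, (11) and induction on the rounds show that the auxiliary run coincides with the true run on $f_\sigma$. Its output then satisfies (12). Averaging over the seed, we find a leaf $\sigma$ for which the asserted probability bound holds. □

The theorem also applies to concave-convex saddle point problems on $K\times K$. For skew $f$, the duality gap of a pair $(\hat x,\hat y)$ is

$$\sup_xf(x,\hat y)-\inf_yf(\hat x,y)=G(\hat x)+G(\hat y)\ge G(\hat x).$$

In particular, the bound covers methods which solve the problem exactly in one variable while the other is frozen, as is done in oracle-based robust optimization [2].

## 5 Projection methods with the optimal exponent

For completeness we give two algorithms which match the exponent in Theorem 4.2. They rest on the usual uniform convexity argument, and we claim no novelty for their rate.

Assume that $X$ has an equivalent norm of power type $q$. Take $|\cdot|$ as in (2), and put $\Omega=\sup_{x\in B}|x|^q$. Both algorithms use a tolerance $\varepsilon>0$. The first uses the most violated constraint control of [6] and keeps the earlier constraints.

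**Algorithm A**

**Initial step:** Put $C_0=K$.

**Iterative step:** Given $C_m$,

a) Let $x^m$ minimize $|\cdot|$ over $C_m$.

b) Choose $y^m\in K$ with $f(y^m,x^m)\ge G(x^m)-\varepsilon$. If $f(y^m,x^m)\le\varepsilon$, return $x^m$.

c) Put $C_{m+1}=C_m\cap L_f(y^m)$.

The second needs only one subgradient per iteration.

**Algorithm B**

Proceed as in Algorithm A, with the following steps in place of (b) and (c).

b') Choose $\xi^m\in B^*$ with $f(x^m,y)\ge\xi^m(y-x^m)$ for all $y\in K$.

c') Put $C_{m+1}=\{x\in C_m:\xi^m(x^m-x)\ge\varepsilon\}$. If this set is empty, choose convex weights $\lambda_0,\dots,\lambda_m$ with

$$\sum_j\lambda_j\,\xi^j(x^j-y)\le\varepsilon\quad\text{for all } y\in K, \tag{13}$$

and return $\sum_j\lambda_jx^j$.

**Theorem 5.1.** *Suppose that $X$ has an equivalent norm of power type $q$.*

*i) If $f$ satisfies P2, but not necessarily P1, and CFP has a solution, then Algorithm A returns a point with $G\le2\varepsilon$.*

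*ii) If $f$ is monotone and satisfies P1 and P2, then Algorithm B returns a point with $G\le\varepsilon$.*

*In each case the number of iterations is at most $1+\Omega/(2\varepsilon^q)$.*

**Proof**: The space $X$ is reflexive, so $x^m$ exists whenever the closed convex set $C_m$ is nonempty. In case (i), every $C_m$ contains the solutions of CFP, and $G\le2$ by P2, so $y^m$ exists. In case (ii), we may take for $\xi^m$ a subgradient at $x^m$ of a convex $1$-Lipschitz extension of $f(x^m,\cdot)$ to $X$. The weights in (13) exist by Lemma 2.3.

Suppose that $x^{m+1}$ is generated. In Algorithm A,

$$\|x^m-x^{m+1}\|\ge f(y^m,x^m)-f(y^m,x^{m+1})>\varepsilon .$$

In Algorithm B, $\|x^m-x^{m+1}\|\ge\xi^m(x^m-x^{m+1})\ge\varepsilon$. In both cases the midpoint of $x^m$ and $x^{m+1}$ lies in $C_m$. By (2) and the minimality of $x^m$,

$$|x^{m+1}|^q\ge|x^m|^q+2\varepsilon^q .$$

This bounds the number of iterations.

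The error bound in (i) follows from step (b). For the output $\hat x$ of Algorithm B and any $y\in K$, convexity, monotonicity and (13) give

$$f(y,\hat x)\le\sum_j\lambda_jf(y,x^j)\le-\sum_j\lambda_jf(x^j,y)\le\sum_j\lambda_j\,\xi^j(x^j-y)\le\varepsilon .\qquad\square$$

**Corollary 5.2.** *Let $X$ be an infinite-dimensional Banach space. Consider any one of the following classes, with $K$ ranging over the nonempty closed convex subsets of $B$:*

*a) skew functions satisfying P2;*

*b) monotone functions satisfying P1 and P2;*

*c) functions satisfying P2 whose CFP has a solution.*

*Then the optimal worst-case error $e_N$ satisfies (1), and*

$$\lim_{N\to\infty}\frac{\log e_N}{\log N}=-\frac1{q(X)} .$$

*In particular, $e_N\to0$ if and only if $X$ is superreflexive. If $q(X)$ is finite and the infimum defining it is attained, then $e_N$ is of exact order $N^{-1/q(X)}$.*

**Proof**: The functions of Theorem 4.2 belong to all three classes, which gives the lower bound. An iteration of Algorithm A uses two queries, and an iteration of Algorithm B uses one. Theorem 5.1 therefore gives $e_N=O(N^{-1/q})$ whenever $X$ has an equivalent norm of power type $q$. If $q(X)=\infty$, then $1/5\le e_N\le2$ for all $N$. □

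We close with three comments on the scope of these results.

First, Theorem 4.2 is a worst-case statement over feasible sets. Its polytope depends on $N$, $r$ and $\eta$, and has very large dimension. Only the subgradient bound of Corollary 3.4 is proved for the ball itself. A particular feasible set may be much easier. In a fixed dimension, for example, cutting plane methods have complexity polynomial in $\log(1/\varepsilon)$, even for Lipschitz variational inequalities whose only further property is a solvable CFP [1]. For feasible sets whose geometry differs from that of the norm, see [9].

Second, we determine the exponent of $e_N$ in every infinite-dimensional space, but not always its exact order. When $q(X)$ is finite and not attained, a factor $N^{o(1)}$ remains between the two bounds.

Third, the remotest set control in Section 5 of [6] compares the distances to all the sets $L_f(y)$ at once. It is not a section method, and neither is an exact implicit proximal point step. Theorem 4.2 does not limit the number of iterations of such schemes. It does bound from below the total number of section queries in any implementation of them.
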